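\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tc}{\tau_{\mathrm{cov}}}

\begin{document}
\title{Localized Control of Constrained Linear Networks Approaches\\ the Centralized Disturbance Tolerance of the Worst Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The signals recorded by a subsystem and its neighbors do not distinguish a network from its \emph{covers}, the larger networks wired from copies of the same subsystems. We show that covers are the only obstruction to localized constrained control. We consider linear networks with measured states, symmetric polytopic constraints on each subsystem, and persistent bounded disturbances. Let $\tc$ be the supremum of the disturbance levels that every finite cover tolerates under its own centralized nonlinear controller. For every $\varepsilon>0$, a single controller, obtained from sufficiently accurate local data by a sparse linear program, tolerates $\tc-\varepsilon$ on the network and on all of its covers. Its number of nearest-neighbor communication rounds per time step depends only on $\varepsilon$, the subsystem dimension and a bound on the coefficients, and not on the size or topology of the network. The bound is a tower of exponentials, so the result is structural rather than practical. As the girth of the graph grows, the level $\tc$ is asymptotically optimal among controllers that use $o(\text{girth})$ rounds, and centralized linear controllers do not asymptotically exceed it.
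\end{abstract}

\section{Introduction}

Large networks of inexpensive devices must be controlled with little communication and without a global model. Amo Alonso, Yang and Matni \cite{AYM} proposed to build localized model predictive controllers from locally collected trajectories. Their setting is noise-free and assumes that the network is exactly localizable, and they name the noisy setting as the next step. Behind this program lies a basic question: given a constrained network driven by persistent disturbances, what can be achieved with local data and a fixed amount of local communication?

One limit comes from the data. Take several copies of every subsystem and reconnect them, always joining matching ports. The resulting \emph{cover} reproduces every local record of the original network, but it may be much harder to control. A design that is valid for all networks consistent with the records cannot do better than the worst cover allows. This limit looks generous, since it grants each cover its own controller, with full knowledge of the wiring and instant access to all states. We show that it can be approached with a bounded number of communication rounds.

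\textbf{Prior work:}
System Level Synthesis (SLS) \cite{SLS} imposes locality on linear closed-loop responses. It has data-driven \cite{Xue} and robust predictive \cite{robust} versions. Li and Amo Alonso \cite{Li} give rank conditions under which locality constraints preserve the nominal optimum, provided that the distributed optimization is run to convergence. For unconstrained quadratic costs, local controllers are known to be near-optimal on graphs of subexponential growth \cite{Shin,Zhou}. With hard constraints, plug-and-play and contract-based methods \cite{Riverso,Ghasemi,Dari} bound the influence of neighbors by sets. These give sufficient conditions, and their failure does not show that a controller fails to exist.

In distributed computing, covers have been a source of impossibility results since Angluin \cite{Angluin}. Flor\'een et al.\ \cite{Floreen} approximate static max-min linear programs locally under a growth condition, and show that this fails in general on tree-like graphs. Vontobel and Koetter \cite{VK} realize locally consistent marginals on finite covers; this is the closest precedent for Lemma~\ref{lem:exchange}. Our online procedure uses Blackwell's approachability argument \cite{Blackwell}. We know of no earlier result that derives a local feedback controller from the feasibility of all covers.

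\textbf{Contributions:}
We work with the linear, state-measured, symmetrically constrained networks of Assumption~\ref{ass}, and measure performance by the disturbance amplitude tolerated without constraint violation. We assume neither localizability nor any growth condition on the graph.
\begin{enumerate}
\item We give a compositional certificate that exists whenever every finite cover can be kept safe (Theorem~\ref{thm:complete}). It is found offline by a linear program whose size is linear in the number of subsystems when the degrees and local descriptions are bounded.
\item From sufficiently accurate local data, the certificate yields one controller that tolerates $\tc-\varepsilon$ on all covers. It is exponentially input-to-state stable at that level if $\tc\ge4\varepsilon$. Its number of rounds is independent of the graph, although a tower in $1/\varepsilon$ (Theorem~\ref{thm:main}, the main result).
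\item On a graph of girth $\gamma$, no $r$-round controller exceeds $\tc+O(r/\gamma)$, and no centralized linear controller exceeds $\tc+O(1/\gamma)$ (Theorem~\ref{thm:converse}). For each individual network of large girth, this determines what local control can achieve.
\end{enumerate}

\textbf{Paper structure:}
\S2 formulates the problem. \S3 introduces local predictors and approximate system responses. \S4 constructs the certificate. \S5 turns it into a controller and proves the guarantees. \S6 gives an example, and \S7 concludes.

\textbf{Notation:}
$\|\cdot\|$ is the maximum norm of a vector or signal, or the induced matrix norm. The other norms used are $\|\cdot\|_1$ and $\|\cdot\|_2$. Subscripts $i,v$ select subsystems, and $x(t)$ is the value of $x$ at time $t$.

\section{Problem Formulation}

Let $G$ be a finite graph with $N$ nodes. Loops and parallel edges are allowed, and each edge has an arbitrary fixed orientation. An edge $e$ has two \emph{ports}, $(e,+)$ at its tail and $(e,-)$ at its head. For a port $h$, let $e(h)$ be its edge, $\sigma_h\in\{+,-\}$ its sign, and $j(h)$ the node at the other end. Let $P_i$ be the set of ports at node $i$. The dynamics are
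\begin{equation}\label{eq:dyn}
x_i(t+1)=A_ix_i(t)+\sum_{h\in P_i}A_hx_{j(h)}(t)+B_iu_i(t)+w_i(t),
\end{equation}
or $x(t+1)=Ax(t)+Bu(t)+w(t)$ for short. We write $\theta_i=[A_i,\ (A_h)_{h\in P_i},\ B_i]$.

\begin{assumption}\label{ass}
Subsystem $i$ measures its state $x_i\in\R^n$ and has between $0$ and $n$ inputs. A bound $a\ge1$ with $\|\theta_i\|\le a$ for all $i$ is known. The constraints are $(x_i,u_i)\in\mathcal Z_i$, where $\mathcal Z_i=-\mathcal Z_i$ is a known nonempty polytope in the unit cube. We write $\mathcal Z=\prod_i\mathcal Z_i$.
\end{assumption}

A \emph{controller} is any deterministic causal map from states to inputs. It is \emph{$s$-safe} if $(x(t),u(t))\in\mathcal Z$ for all $t\ge0$ whenever $\|x(0)\|\le s$ and $\|w\|\le s$. The \emph{centralized tolerance} $\tau(G)$ is the supremum of the $s$ for which an $s$-safe controller exists.

\begin{definition}
For $r\ge1$, an \emph{$r$-round controller} assigns a program with memory to each node. In each time step, node $i$ reads $x_i(t)$, exchanges messages through its ports for $r$ synchronous rounds, and outputs $u_i(t)$. Memory, computation and message size are unrestricted. The supremal tolerance of such controllers is denoted by $\tau_r(G)$.
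\end{definition}

This class contains the policies of \cite{AYM} that use state and input histories within $r$ hops. As in the usual implementation of SLS, messages may also carry internal signals.

\begin{definition}
A \emph{cover} $H$ of $G$ is given by an integer $m\ge1$ and a permutation $\pi_e$ of $\{1,\dots,m\}$ for each edge $e$. Its nodes are the pairs $(i,l)$. For each edge $e$ from $i$ to $j$, it has an edge from $(i,l)$ to $(j,\pi_e(l))$. Node $(i,l)$ has \emph{type} $i$ and inherits the ports, coefficients and constraints of $i$. The nodes of one type form a \emph{fiber}. Disturbances on $H$ may differ within a fiber. The \emph{cover tolerance} is
\[
\tc=\inf\{\tau(H):H\text{ is a cover of }G\}.
\]
\end{definition}

Covers of covers and finite disjoint unions of covers are again covers. The \emph{lift} of a signal on $G$ copies each value to the whole fiber. Lifting and averaging over fibers both commute with the dynamics, and both preserve the constraints. In particular, any experiment on $G$ lifts to an experiment on $H$ with the same local records. An $r$-round controller runs on $H$ by giving each node the program of its type.

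There are two ways to read this model. The graph $G$ may be the physical network. It may also be a small catalog of component types, whose covers are the networks that can be assembled from the catalog. In the second reading, neither the data nor the design below depends on the size of the assembled network.

\section{Local Predictors and Approximate System Responses}

\subsection{Predictors from Local Data}

Each node records samples of $(x_i,(x_{j(h)})_{h\in P_i},u_i)$ as the columns of a matrix $\tilde D_i$, and the successor states as the columns of $\tilde X_i$. Then $\tilde X_i=\theta_i\tilde D_i+\tilde W_i$, where $\tilde W_i$ is the unknown noise. We assume that $\tilde D_i$ has a right inverse $\mathbf G_i$. As in data-driven SLS \cite{Xue}, we set
\[
\hat\theta_i=[\hat A_i,\ (\hat A_h)_{h\in P_i},\ \hat B_i]=\tilde X_i\mathbf G_i,
\qquad
\eta=\max_i\|\hat\theta_i-\theta_i\|=\max_i\|\tilde W_i\mathbf G_i\|.
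\]
Only one-hop data enter these conditions, and $\eta=0$ for noise-free data. The \emph{estimated network} is \eqref{eq:dyn} with $\hat\theta_i$ in place of $\theta_i$.

\begin{lemma}\label{lem:perturb}
On any cover, a controller that is $s$-safe for the true network, with $s\ge\eta$, is $(s-\eta)$-safe for the estimated network.
\end{lemma}
\begin{proof}
While the constraints hold, the difference between the two models acts as an additional disturbance of norm at most $\eta$. The claim follows by induction on time.
\end{proof}

\subsection{From Finite Plans to Controllers}

\begin{definition}\label{def:plan}
A \emph{plan} of length $K$, level $s$ and defect $\delta$ is a causal map from signals $\hat w(0),\dots,\hat w(K-1)$ with $\|\hat w\|\le s$ to signals $(\xi(t),\nu(t),F(t))_{0\le t<K}$ that satisfy, with $F(-1)=0$,
\[
\xi(t)=F(t-1)+\hat w(t),\qquad(\xi(t),\nu(t))\in\mathcal Z,\qquad\|F(t)-A\xi(t)-B\nu(t)\|\le\delta .
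\]
\end{definition}

A plan is a nonlinear approximate system response. The next lemma feeds its defect back as a disturbance, as in robust and nonlinear SLS \cite{SLS,Ho}, and splits disturbances by amplitude, as in \cite{YuHo}.

\begin{lemma}\label{lem:realize}
Given a plan, let $\beta=\delta+a/K$. If $\beta\le s$, there is an $(s-\beta)$-safe controller. If $\beta\le s/4$, then for $\|x(0)\|,\|w\|\le s-\beta$ it also satisfies
\begin{equation}\label{eq:iss}
\|(x(t),u(t))\|\le\frac2s\Big(2^{-\lfloor t/K\rfloor}\|x(0)\|+2\|w\|\Big).
\end{equation}
If the nodes can evaluate the plan with $r$ rounds per step, each reading only its own component of $\hat w$, then this is an $r$-round controller.
\end{lemma}
\begin{proof}
Convex combinations of plans are plans. By symmetry of $\mathcal Z$, we may replace the plan $\Psi$ by $\frac12(\Psi(\hat w)-\Psi(-\hat w))$. Its output then vanishes as long as its input has vanished.

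Let $\mathrm{sat}_b$ clip each coordinate to $[-b,b]$. For $j\ge1$, put
\[
\hat w^{(j)}=2^j\big(\mathrm{sat}_{2^{1-j}s}\hat w-\mathrm{sat}_{2^{-j}s}\hat w\big).
\]
Then $\|\hat w^{(j)}\|\le s$ and $\sum_j2^{-j}\hat w^{(j)}=\hat w$. Replace $\Psi$ by the plan $\sum_j2^{-j}\Psi(\hat w^{(j)})$. (Only finitely many layers are distinct, since $\hat w^{(j)}=s\,\mathrm{sign}(\hat w)$ for large $j$.) If the input has been bounded by $M$ up to time $t$, only layers with $2^{-j}<M/s$ contribute at that time. Their total weight is at most $\kappa=\min\{1,2M/s\}$. Hence $(\xi(t),\nu(t))\in\kappa\mathcal Z$, and the defect at time $t$ is at most $\kappa\delta$.

Start one copy of this plan at every time $b>-K$, and index its outputs by absolute time. Feed all copies the signal
\[
\hat w(t)=x(t)-\frac1K\sum_{b=t-K+1}^{t-1}F^b(t-1)\quad(t\ge0),\qquad\hat w(t)=0\quad(t<0),
\]
and apply $u(t)=\frac1K\sum_{b=t-K+1}^t\nu^b(t)$. These operations are componentwise, and all copies and layers run in parallel, so no rounds are added. By construction, $\hat w(0)=x(0)$ and $x(t)=\frac1K\sum_{b=t-K+1}^t\xi^b(t)$. Therefore
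\[
\hat w(t+1)-w(t)=\frac1K\sum_{b=t-K+2}^{t}\big(A\xi^b+B\nu^b-F^b\big)(t)+\frac1K\big(A\xi^{t-K+1}+B\nu^{t-K+1}\big)(t).
\]
Let $M(t)=\max_{t-K<t'\le t}\|\hat w(t')\|$. As long as $M(t)\le s$, we obtain
\[
\|\hat w(t+1)\|\le\|w(t)\|+\beta\min\{1,2M(t)/s\}.
\]
By induction, $\|\hat w(t)\|\le s$ for all $t$. Thus every copy remains defined, and $(x(t),u(t))\in\mathcal Z$ by convexity.

If $\beta\le s/4$, then $\|\hat w(t+1)\|\le\|w\|+M(t)/2$. Induction gives $\|\hat w(t)\|\le2^{-\lceil t/K\rceil}\|x(0)\|+2\|w\|$, and hence $M(t)\le2^{-\lfloor t/K\rfloor}\|x(0)\|+2\|w\|$. Since $\|(x(t),u(t))\|\le2M(t)/s$, this proves \eqref{eq:iss}.
\end{proof}

It remains to construct a local plan with small defect.

\section{Localized Certificates from Covering Networks}

Assigning an invariant set to each subsystem is not enough. Consider the two scalar subsystems $x_1^+=x_1+x_2+w_1$ and $x_2^+=u_2+w_2$ with unit constraints. This pair is controllable, and its covers are disjoint copies of it, so $\tc>0$. Yet no compact product set containing the origin is robustly invariant: take $x_1$ maximal, $x_2=0$ and $w_1>0$. We therefore let neighbors make promises that depend on a \emph{price} to be announced later.

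\subsection{From Covers to Promises}

We first treat a static problem. Each node $i$ of a finite graph $H$ has a finite set of labels $\Omega_i$. Each label $\omega\in\Omega_i$ determines a compact convex set $Q_i(\omega)\subseteq([-1,1]^d)^{P_i}$. A \emph{solution} on a labeled cover of $H$ assigns a vector to every edge so that, at each node of type $i$ and label $\omega$, the vectors at its ports form an element of $Q_i(\omega)$.

\begin{lemma}\label{lem:exchange}
Suppose that every labeling of every cover of $H$ has a solution. Let $Y\subset\R^d$ be a finite set of vectors with $\|y\|_1\le1$. Then there are functions $g_e:Y\to[-1,1]$, one for each edge of $H$, with the following property. For every node $i$, label $\omega\in\Omega_i$ and choice of prices $(y_h)\in Y^{P_i}$, some $c\in Q_i(\omega)$ satisfies
\[
\sigma_h\big(\langle y_h,c_h\rangle-g_{e(h)}(y_h)\big)\le0\qquad\text{for all }h\in P_i .
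\]
\end{lemma}
\begin{proof}
Call $\alpha=(i,\omega,(y_{\alpha,h})_{h\in P_i})$ a \emph{configuration}, and let $J$ be the number of configurations. The set $Q_\alpha=Q_i(\omega)$ is nonempty by hypothesis. Call $(e,\alpha,\alpha')$ \emph{compatible} if $\alpha$ is at the tail of $e$, $\alpha'$ is at its head, and the two ports of $e$ carry the same price $y$. It suffices to find $c_\alpha\in Q_\alpha$ such that
\begin{equation}\label{eq:compat}
\langle y,\ c_{\alpha,(e,+)}-c_{\alpha',(e,-)}\rangle\le0\qquad\text{for all compatible triples}.
\end{equation}
Indeed, we can then let $g_e(y)$ be the largest value of $\langle y,c_{\alpha,(e,+)}\rangle$ over the configurations with price $y$ at $(e,+)$.

Suppose that \eqref{eq:compat} is infeasible. By the minimax theorem, there is a probability distribution on compatible triples under which the mean of the left side has a positive minimum $\Gamma$ over $\prod_\alpha Q_\alpha$. Let $m_{\alpha,h}\in[0,1]$ be the probability that the triple uses port $h$ of configuration $\alpha$. Then
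\begin{equation}\label{eq:gamma}
\sum_\alpha\ \min_{c\in Q_\alpha}\sum_hm_{\alpha,h}\,\sigma_h\langle y_{\alpha,h},c_h\rangle=\Gamma>0 .
\end{equation}
The masses are \emph{balanced}: for each $e$ and $y$, the total mass with price $y$ at $(e,+)$ equals the total mass with price $y$ at $(e,-)$.

We now build a cover. The ports of one configuration have different masses, so the masses cannot serve as multiplicities of nodes. Instead we use each configuration at many scales, a discrete analogue of Maharam's extension \cite{Maharam}. Fix an integer $M$. For every $\alpha$ and $l=1,\dots,M$, create a node with the type, label and prices of $\alpha$, and give its port $h$ the weight $m_{\alpha,h}/l$.

For each pair $(e,y)$, list the ports $(e,+)$ with price $y$ in order of decreasing weight, and do the same for the ports $(e,-)$. Join the two lists in order until one is exhausted. Define the \emph{discrepancy} of $(e,y)$ as the sum of the absolute weight differences of the joined pairs, plus the weights of the leftover ports. Since the lists are sorted, the discrepancy equals
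\[
\int_0^\infty|N^+(\lambda)-N^-(\lambda)|\,d\lambda,
\qquad
N^\pm(\lambda)=\sum_{\alpha:\ y_{\alpha,(e,\pm)}=y}\min\Big\{M,\Big\lfloor\frac{m_{\alpha,(e,\pm)}}{\lambda}\Big\rfloor\Big\},
\]
where $N^\pm(\lambda)$ counts the listed ports of weight at least $\lambda$. The integrand vanishes for $\lambda>1$. For $1/M\le\lambda\le1$, the cap $M$ is inactive, and balance bounds the integrand by $J$. For $\lambda<1/M$, it is at most $JM$. The discrepancy is therefore at most $2J$.

Add nodes with arbitrary labels and prices and with zero weights until all fibers have equal size. Then join the remaining ports of each edge of $H$ arbitrarily, tail ports to head ports. The result is a labeled cover, so it has a solution $c$. Consider the sum, over all its ports, of
\[
(\text{weight})\cdot\sigma_h\langle y_h,c_h\rangle .
\]
Grouping by nodes and using \eqref{eq:gamma}, the sum is at least $\Gamma\sum_{l=1}^M1/l$. On the other hand, two ports joined in sorted order have the same price, the same vector and opposite signs, and always $|\langle y_h,c_h\rangle|\le1$. The sum is thus at most the total discrepancy, which is at most $2J|Y|$ times the number of edges of $H$. This bound does not depend on $M$, a contradiction for large $M$.
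\end{proof}

\subsection{A Linear Program over Promises}

Fix a length $K$ and an accuracy $\delta_1\in(0,1]$, and put $Y_0=\emptyset$. For $k=1,\dots,K$, define
\begin{equation}\label{eq:params}
d_k=2n+|Y_{k-1}|,\qquad\delta_{k+1}=\frac{\delta_k}{4\sqrt{d_k}},\qquad R_k=\Big\lceil\frac{16d_k}{\delta_k^2}\Big\rceil ,
\end{equation}
and let $Y_k$ be a finite subset of the $\ell_1$ unit sphere of $\R^{d_k}$ that comes within $\ell_1$ distance $\delta_{k+1}/2$ of every point of that sphere. These objects depend only on $n$, $K$ and $\delta_1$.

A \emph{contract of depth $k$} is a vector $(c^+,c^-,g)\in[-1,1]^{d_k}$. It lists a tail state $c^+\in\R^n$, a head state $c^-\in\R^n$, and a promise $g:Y_{k-1}\to[-1,1]$ about the next contract. For a level $s\ge0$, we define sets $\mathcal D_i^k$ and $\mathcal E_i^k$ recursively, starting from $\mathcal E_i^0=\R^n$ (with empty promises).

\begin{definition}\label{def:sets}
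The set $\mathcal D_i^k$ consists of the pairs $(\xi,c)$, where $c=(c_h^+,c_h^-,g_h)_{h\in P_i}$ has one contract of depth $k$ per port, such that $c_h^{\sigma_h}=\xi$ for all $h$ and, for some input $\nu$,
\begin{equation}\label{eq:D}
(\xi,\nu)\in\mathcal Z_i,\qquad(F,(g_h)_h)\in\mathcal E_i^{k-1},\qquad\text{where }F=\hat A_i\xi+\sum_{h\in P_i}\hat A_hc_h^{-\sigma_h}+\hat B_i\nu .
\end{equation}
The set $\mathcal E_i^k$ consists of the pairs $(F,(g_h)_{h\in P_i})$, with $g_h:Y_k\to[-1,1]$, such that for every $\omega\in\{-1,1\}^n$ and every $(y_h)\in Y_k^{P_i}$ there is a $c$ with
\begin{equation}\label{eq:E}
(F+s\omega,\,c)\in\mathcal D_i^k,\qquad\sigma_h\big(\langle y_h,c_h\rangle-g_h(y_h)\big)\le0\quad\text{for all }h\in P_i .
\end{equation}
\end{definition}

In \eqref{eq:D}, the states of the neighbors appear as decision variables, as in the augmented subsystems of \cite{AYM}. Both sets are polyhedra determined by the data and constraints of node $i$. A \emph{certificate at level $s$} is a feasible point of
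\begin{equation}\label{eq:LP}
\underset{s\ge0,\ (g_e)_e}{\text{maximize}}\quad s\qquad\text{s.t.}\quad\big(0,(g_{e(h)})_{h\in P_i}\big)\in\mathcal E_i^K\quad\text{for all nodes }i\text{ of }G .
\end{equation}
After the finitely many witnesses in Definition~\ref{def:sets} are introduced as variables, all constraints are jointly linear in the variables and $s$. So \eqref{eq:LP} is a linear program. It is feasible at $s=0$, and it forces $s\le1$. Different nodes share only $s$ and the variables of their common edges. If the degrees and the numbers of inequalities defining the $\mathcal Z_i$ are bounded, its size is $O(N)$ for fixed $n,K,\delta_1$.

\subsection{Completeness of the Certificate}

In this subsection all dynamics are those of the estimated network, and $s$ is fixed. For a cover $H$ of $G$, we use the standard recursion for safe sets \cite{Bertsekas}. Let $\mathcal C^0(H)$ be the whole state space, and let
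\[
\mathcal C^k(H)=\big\{x:\ \exists u\text{ with }(x,u)\in\mathcal Z\text{ and }\hat Ax+\hat Bu+w\in\mathcal C^{k-1}(H)\text{ for all }\|w\|\le s\big\}.
\]
These sets are polyhedra. Let $\mathcal S^k(H)$ be the set of states on $H$ whose lift to every cover $H'$ of $H$ belongs to $\mathcal C^k(H')$. The next lemma shows that one input serves all these covers at once.

\begin{lemma}\label{lem:move}
Let $k\ge1$ and $x\in\mathcal S^k(H)$. There is an input $u$ on $H$ with $(x,u)\in\mathcal Z$ such that
\[
\mathrm{lift}(\hat Ax+\hat Bu)+w\in\mathcal S^{k-1}(H')
\]
for every cover $H'$ of $H$ and every disturbance $w$ on $H'$ with $\|w\|\le s$.
\end{lemma}
\begin{proof}
Let $\mathcal U(H')$ be the compact set of inputs $u$ on $H$ such that $(x,u)\in\mathcal Z$ and $\mathrm{lift}(\hat Ax+\hat Bu)+w\in\mathcal C^{k-1}(H')$ for all $\|w\|\le s$. An input that lies in every $\mathcal U(H')$ proves the lemma, because a disturbance on $H'$ lifts to a disturbance on each further cover. We have $\mathcal U(H'\sqcup H'')=\mathcal U(H')\cap\mathcal U(H'')$. By compactness, it is enough to show that each $\mathcal U(H')$ is nonempty.

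Let $H'$ be given by permutations $\pi_e$ in the symmetric group $\mathfrak S_m$. Define a cover $H^\sharp$ of $H$ with fiber $\mathfrak S_m$, in which an edge $e$ from $v$ to $v'$ joins $(v,\phi)$ to $(v',\pi_e\phi)$. Right multiplication by $\mathfrak S_m$ gives symmetries of this network that fix the lift of $x$ and act transitively on each fiber. The inputs that witness $\mathrm{lift}(x)\in\mathcal C^k(H^\sharp)$ form a nonempty convex set preserved by these symmetries. Averaging over the group gives a witness that is constant on fibers. It is the lift of some $u\in\mathcal U(H^\sharp)$.

The map $(v,\phi)\mapsto(v,\phi(1))$ makes $H^\sharp$ a cover of $H'$. Averaging over the fibers of this map sends $\mathcal C^j(H^\sharp)$ into $\mathcal C^j(H')$ for every $j$. This follows by induction on $j$: average the witnessing input and lift the disturbance. Applying this with $j=k-1$ to lifted disturbances gives $u\in\mathcal U(H')$.
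\end{proof}

\begin{theorem}\label{thm:complete}
Under Assumption~\ref{ass}, suppose that every cover of the estimated network has an $s$-safe controller. Then, for all $K$ and $\delta_1$, a certificate at level $s$ exists.
\end{theorem}
\begin{proof}
For a node $v$ of a cover, write $\mathcal D_v^k$ and $\mathcal E_v^k$ for the sets of its type. We prove two statements, for all covers $H$ of $G$ and all $1\le k\le K$.
\begin{itemize}
\item[(a$_k$)] If $x\in\mathcal S^k(H)$, there are contracts $c_e$ on the edges of $H$ with $(x_v,(c_{e(h)})_h)\in\mathcal D_v^k$ for all $v$.
\item[(b$_k$)] If $\mathrm{lift}(F)+w\in\mathcal S^k(H')$ for all covers $H'$ of $H$ and all $\|w\|\le s$, there are promises $g_e$ on the edges of $H$ with $(F_v,(g_{e(h)})_h)\in\mathcal E_v^k$ for all $v$.
\end{itemize}
Statement (b$_0$) is trivial.

Assume (b$_{k-1}$) and let $x\in\mathcal S^k(H)$. Take $u$ from Lemma~\ref{lem:move}, and apply (b$_{k-1}$) to $F=\hat Ax+\hat Bu$. The contracts $c_e=(x_{\mathrm{tail}(e)},x_{\mathrm{head}(e)},g_e)$ satisfy \eqref{eq:D} with $\nu=u_v$. This proves (a$_k$).

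Assume (a$_k$) and let $F$ be as in (b$_k$). Use the labels $\omega\in\{-1,1\}^n$ and the sets
\[
Q_v(\omega)=\{c:(F_v+s\omega,c)\in\mathcal D_v^k\}.
\]
By (a$_k$), every labeled cover of $H$ has a solution. Lemma~\ref{lem:exchange} with $Y=Y_k$ gives (b$_k$).

Finally, by induction on $k$, every state reached under an $s$-safe controller on $H$ lies in $\mathcal C^k(H)$. This includes all initial states of norm at most $s$. The lifts of such states also have norm at most $s$, so they belong to $\mathcal S^K(H)$, for every cover $H$. Statement (b$_K$) with $H=G$ and $F=0$ gives the certificate.
\end{proof}

\section{A Distributed and Localized Algorithm}

\subsection{Renegotiating Contracts}

After a disturbance arrives, neighbors need new contracts that nearly agree. The promises make this a separate problem on each edge, because a node can honor its promise on one port whatever prices appear on the others.

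\begin{lemma}\label{lem:negotiate}
On any cover, suppose that each node $v$ holds $(F_v,(g_{v,h})_h)\in\mathcal E_v^k$ and a vector $\hat w_v$ with $\|\hat w_v\|\le s$. Suppose that the promises at the two ends of each edge differ by at most $\delta_{k+1}$. After $R_k$ rounds, each node can hold contracts $c_v$ with $(F_v+\hat w_v,c_v)\in\mathcal D_v^k$, such that the contracts at the two ends of each edge differ by at most $\delta_k$.
\end{lemma}
\begin{proof}
By convexity, \eqref{eq:E} remains solvable when $s\omega$ is replaced by $\hat w_v$. Both ends of an edge maintain the same vector $S_l\in\R^{d_k}$, starting from $S_0=0$. In round $l$ they select, by a fixed rule, a price $y\in Y_k$ within $\ell_1$ distance $\delta_{k+1}/2$ of $S_{l-1}/\|S_{l-1}\|_1$. If $S_{l-1}=0$, they use a fixed price. Each node solves \eqref{eq:E} for the prices on its ports and sends the resulting proposals through those ports. Let $z_l$ be the tail proposal minus the head proposal, and put $S_l=S_{l-1}+z_l$.

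The two promises give $\langle y,z_l\rangle\le g_{\mathrm{tail}}(y)-g_{\mathrm{head}}(y)\le\delta_{k+1}$. Since $\|z_l\|\le2$,
\[
\langle S_{l-1},z_l\rangle\le2\delta_{k+1}\|S_{l-1}\|_1\le\tfrac12\delta_k\|S_{l-1}\|_2 .
\]
Thus $\|S_l\|_2^2\le(\|S_{l-1}\|_2+\delta_k/2)^2+4d_k$. By induction,
\[
\|S_l\|_2\le l\delta_k/2+2\sqrt{d_kl}.
\]
By \eqref{eq:params}, $\|S_{R_k}\|/R_k\le\delta_k$. Each node takes $c_v$ to be the mean of its $R_k$ proposals. The means at the two ends of the edge differ by $S_{R_k}/R_k$, and $(F_v+\hat w_v,c_v)\in\mathcal D_v^k$ by convexity.
\end{proof}

Algorithm~\ref{alg} repeats this step at decreasing depths. The controller is obtained from it by Lemma~\ref{lem:realize}.

\begin{algorithm}[h]
\caption{One copy of the plan at a node $v$}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} the predictor and constraints of the type of $v$; the level $s$ and the promises on its ports from an optimal solution of \eqref{eq:LP}.
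\State Set $F_v(-1)=0$.
\For{$t=0,\dots,K-1$, with $k=K-t$}
\State Read $\hat w_v(t)$ and set $\xi_v(t)=F_v(t-1)+\hat w_v(t)$.
\State Negotiate for $R_k$ rounds as in Lemma~\ref{lem:negotiate}, obtaining $(\xi_v(t),c_v)\in\mathcal D_v^k$.
\State Choose $\nu_v(t)$ and $F_v(t)$ according to \eqref{eq:D}.
\State Replace the current promises by those contained in $c_v$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\subsubsection{Recursive Feasibility and Stability}

For $0<\varepsilon\le1$, set
\[
K=\lceil4a/\varepsilon\rceil,\qquad\delta_1=\varepsilon/(8a),\qquad r(\varepsilon)=\max_{k\le K}R_k .
\]
The number $r(\varepsilon)$ depends only on $\varepsilon$, $a$ and $n$.

\begin{theorem}\label{thm:main}
Let $G$ be any finite graph, let Assumption~\ref{ass} hold, and suppose that the local data give $\eta\le\varepsilon/4$. Let $s^*$ be the optimal value of \eqref{eq:LP}.
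\begin{enumerate}
\item We have $|s^*-\tc|\le\varepsilon$.
\item If $\tc>\varepsilon$, Algorithm~\ref{alg} and Lemma~\ref{lem:realize} define a single $r(\varepsilon)$-round controller that is $(\tc-\varepsilon)$-safe for the true network on $G$ and on every cover of $G$. At this disturbance level, all of its local problems remain feasible for all time.
\item If $\tc\ge4\varepsilon$, then on every cover and for all $\|x(0)\|,\|w\|\le\tc-\varepsilon$,
\[
\|(x(t),u(t))\|\le\frac3{\tc}\Big(2^{-\lfloor t/K\rfloor}\|x(0)\|+2\|w\|\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:perturb} and Theorem~\ref{thm:complete} give $s^*\ge\tc-\eta$.

Run Algorithm~\ref{alg} on a cover, with $\|\hat w\|\le s^*$. Initially the promises agree exactly, so Lemma~\ref{lem:negotiate} applies at depth $K$. After the step at depth $k$, each node holds an element of $\mathcal E_v^{k-1}$ by \eqref{eq:D}, and neighboring promises differ by at most $\delta_k$. If $k\ge2$, the lemma therefore applies at depth $k-1$. All steps are feasible.

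Each node's contracts contain its own state $\xi_v$ exactly. Hence the neighbor states used in \eqref{eq:D} are within $\delta_1$ of the neighbors' own values of $\xi$. It follows that
\[
\|F(t)-A\xi(t)-B\nu(t)\|\le(a+\eta)\delta_1+\eta\le\varepsilon/2 .
\]
The algorithm is thus a plan for the true network, of length $K$, level $s^*$ and defect $\varepsilon/2$. It uses at most $r(\varepsilon)$ rounds per step, and each node's program depends only on its type.

In Lemma~\ref{lem:realize} we have $\beta=\varepsilon/2+a/K\le3\varepsilon/4$. If $s^*\ge\beta$, the resulting controller is $(s^*-\beta)$-safe on every cover, so $\tc\ge s^*-\beta$. This inequality is trivial if $s^*<\beta$. Part 1 follows.

If $\tc>\varepsilon$, then $s^*-\beta\ge\tc-\varepsilon>0$, which proves part 2. If $\tc\ge4\varepsilon$, then $s^*\ge\frac{15}{16}\tc\ge4\beta$, and \eqref{eq:iss} gives part 3.
\end{proof}

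No controller that is safe on all covers can exceed $\tc$, by definition. For a catalog of components, Theorem~\ref{thm:main} therefore says that one local plug-and-play design has, up to $\varepsilon$, the same worst-case tolerance as a separate centralized design for each assembled network.

\begin{remark}
The nets can be chosen with $|Y_k|\le(1+4/\delta_{k+1})^{d_k}$. For fixed $n$, our bounds on $r(\varepsilon)$ and on the size of the local problems are towers of exponentials of height $O(a/\varepsilon)$. The offline program \eqref{eq:LP} is sparse but involves all of $G$. The bound on rounds concerns online operation.
\end{remark}

\subsubsection{Optimality on Graphs of Large Girth}

A controller that is only required to work on $G$ may exploit the cycles of $G$. When all cycles are long, doing so takes either many rounds or high sensitivity. Let $\gamma$ be the girth of $G$, the length of its shortest cycle. We assume $3\le\gamma<\infty$. For a forest, all covers are disjoint copies, so $\tc=\tau(G)$ already.

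\begin{theorem}\label{thm:converse}
Under Assumption~\ref{ass}, consider an $s$-safe controller on $G$, with $s>0$. It may have been designed with exact knowledge of the whole model.
\begin{enumerate}
\item If it is an $r$-round controller and $\gamma>2r$, then
\[
s\le\tc+\frac{a}{\lfloor(\gamma-1)/(2r)\rfloor}.
\]
\item If it is any controller whose closed-loop map $(x(0),w)\mapsto(x,u)$ is $(L/s)$-Lipschitz in the maximum norm on signals of norm at most $s$, then
\[
s\le\tc+\frac{aL}{\lfloor(\gamma-1)/2\rfloor}.
\]
Every $s$-safe linear controller satisfies this hypothesis with $L=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a cover $H$. If $2\rho<\gamma$, the nodes in any ball of radius $\rho$ in $H$ have distinct types. Indeed, a shortest path between two distinct nodes of the same type projects to a closed non-backtracking walk in $G$, and such a walk contains a cycle. Throughout, we identify $\hat w$ with $(x(0),w(0),w(1),\dots)$.

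(1) Let $K=\lfloor(\gamma-1)/(2r)\rfloor$, and run the programs on $H$. By induction on $t$, the pair $(x_v(t),u_v(t))$ depends only on the components of $\hat w$ within distance $(t+1)r$ of $v$. For $t<K$ these nodes have distinct types. So there is a signal on $G$, of norm at most $s$, whose lift agrees with $\hat w$ on this ball. The run on $H$ under a lifted signal is the lift of the run on $G$. Hence $(x_v(t),u_v(t))$ satisfies its constraint.

The first $K$ steps of the closed loop on $H$ thus form a plan of level $s$ and defect $0$. Lemma~\ref{lem:realize} gives $\tau(H)\ge s-a/K$, an inequality that is trivial when the right side is negative. Now take the infimum over $H$.

(2) Let $\rho=\lfloor(\gamma-1)/2\rfloor$, and let $\hat w$ be a signal on $H$ with $\|\hat w\|\le s$. For each node $v$ of $H$, define a signal $\hat w^{[v]}$ on $G$ as follows. At the type of a node $v'$ with $\mathrm{dist}(v,v')\le\rho$, it equals
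\[
\big(1-\mathrm{dist}(v,v')/\rho\big)\,\hat w_{v'} ,
\]
and elsewhere it is zero. If $v$ and $v'$ are adjacent, both tapers are supported in the ball of radius $\rho$ about $v$. Therefore $\|\hat w^{[v]}-\hat w^{[v']}\|\le s/\rho$.

For $v$ of type $i$, let $(\xi_v,\nu_v,F_v)$ be the $i$th component of $(x,u,Ax+Bu)$ in the closed loop on $G$ driven by $\hat w^{[v]}$. This assignment is causal and satisfies the constraints, and $\xi_v(t)=F_v(t-1)+\hat w_v(t)$. By the Lipschitz bound, each neighbor state used in $F_v$ differs from that neighbor's own $\xi_{v'}$ by at most $L/\rho$. We obtain plans of level $s$, defect $aL/\rho$ and every length. Lemma~\ref{lem:realize} gives $\tau(H)\ge s-aL/\rho$.

Finally, a linear closed-loop map that sends signals of norm at most $s$ into the unit cube has norm at most $1/s$.
\end{proof}

\begin{corollary}
Under Assumption~\ref{ass}, for $0<\varepsilon\le1$ and every $r$ with $r(\varepsilon)\le r<\gamma/2$,
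\[
\tc-\varepsilon\ \le\ \tau_r(G)\ \le\ \tc+\frac{a}{\lfloor(\gamma-1)/(2r)\rfloor}.
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}, applied with $\hat\theta_i=\theta_i$, and part 1 of Theorem~\ref{thm:converse}.
\end{proof}

The experiments in \cite{AYM} show, for a quadratic cost, that most of the benefit of a larger locality region comes early. The corollary proves a statement of this kind for disturbance tolerance on graphs of large girth. Tolerance reaches a plateau at height $\tc$ after a size-independent number of rounds, and stays there until the number of rounds is comparable to the girth.

\section{An Example}

We show that the plateau can lie far below the centralized optimum. Lubotzky, Phillips and Sarnak \cite{LPS} constructed $6$-regular graphs with arbitrarily many nodes $N$, girth at least $\frac23\log_5N$, and smallest adjacency eigenvalue at least $-2\sqrt5$. Orient such a graph along an Euler tour. Node $i$ has a scalar state $q_i$ and, for each of its three outgoing edges, a scalar state $f_e$ and input $u_e$. The dynamics are
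\[
q^+=q+Mf+w^q,\qquad f^+=u+w^f,\qquad(Mf)_i=\frac16\sum_{e\ni i}f_e .
\]
All states and inputs are constrained to $[-1,1]$. Here $n=4$ and $a=2$.

\emph{The centralized tolerance is at least $1/10$.} For $p\in\{-1,0,1\}^N$,
\[
\|M^\top p\|_1\ge\frac1{12}\sum_{\{i,j\}\text{ edge}}(p_i+p_j)^2\ge\frac{6-2\sqrt5}{12}\|p\|_2^2\ge\frac18\|p\|_1 .
\]
The inequality $\|M^\top p\|_1\ge\|p\|_1/8$ extends to all real $p$ by thresholding, as in \cite{Trevisan}: both sides are the integrals over $\lambda>0$ of their values at $\mathrm{sign}(p)\mathbf 1\{|p|>\lambda\}$. By duality, every $b$ equals $M\varphi$ for some $\varphi$ with $\|\varphi\|\le8\|b\|$.

Write $w(-1)=x(0)$. Apply $u(t)=-w^f(t-1)+\varphi(t)$, where $M\varphi(t)=-w^q(t-1)$ and $\|\varphi(t)\|\le8s$. By induction,
\[
q(t)+Mf(t)=w^q(t-1)+Mw^f(t-1).
\]
Hence $\|q\|\le3s$, $\|u\|\le9s$ and $\|f\|\le10s$.

\emph{The cover tolerance is zero.} Take $m=2$ and let every $\pi_e$ be the transposition. Each edge then joins the two sheets of the cover. The difference between the sums of $q$ over the two sheets is unaffected by $f$, and any positive disturbance level can make it grow without bound.

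By Theorem~\ref{thm:converse}, for fixed $r$, every $r$-round controller on these networks tolerates only $O(r/\log N)$. Every linear controller, including one obtained by centralized SLS, tolerates only $O(1/\log N)$. A two-sheeted cover accounts for both losses.

\section{Conclusion}

For linear networks with measured states and symmetric polytopic constraints, centralized safety of every finite cover implies localized safety of all of them, with an arbitrarily small loss in disturbance level. The controller uses sufficiently accurate one-hop data, one sparse offline linear program, and a number of rounds that does not depend on the graph. On graphs of large girth, its tolerance is also nearly the best that any local controller can achieve on the given network.

Three questions remain open. We do not know whether the tower bound can be replaced by a polynomial one. On graphs with short cycles, $\tc$ is only a lower bound on what local controllers can achieve. Finally, stage costs and output feedback are not treated here.

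\end{document}
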